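\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,parskip}
\newtheorem{theo}{Theorem}
\newtheorem{proc}{Procedure}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Property}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\hD}{\widehat{\mathcal D}}
\newcommand{\tD}{\widetilde{\mathcal D}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\fin}{\hfill$\square$}

\title{Differential analysis with random reference genes\\[4pt]
\large The exact condition for detection and the optimal number of draws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Sequencing counts determine expression levels only up to a factor attached to each individual. Desaulle, Hoffmann, Hainque and Rozenholc deal with this by normalizing with many random subsets of genes and pooling the resulting tests. They bound the family-wise error rate (FWER) by $\alpha+o(1)$, for independent genes, under a condition which forces most subsets to contain no differentially expressed (DE) gene. With ten genes per subset, at most about $7\%$ of the genes may then be DE, even if the tests are perfect.

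We replace this condition by a weaker one, which is necessary and sufficient. Under it, a polynomial-time procedure recovers the DE genes exactly, with error probability at most $\alpha$ plus exponentially small terms, whatever the dependence between genes. For any fixed subset size, the admissible proportion of DE genes tends to one half as the tests improve. Given an upper bound on the number of DE genes, the FWER is at most $\alpha$ for any number of draws, with no assumption on power. We also find the number of draws required, with its sharp constant, and the procedure attains it. Finally, a variant controls the FWER over the randomness of the data, with individual tests run arbitrarily close to Bonferroni's level.

\section{Introduction}

In a transcriptomic experiment, all the counts of one individual are multiplied by the same unknown scaling factor. Two conditions can be compared only after these factors have been removed. This is easy when some genes are known to be invariant. Otherwise the factors are usually estimated from the data, by a median of ratios (Anders and Huber 2010) or a trimmed mean (Robinson and Oshlack 2010), and then treated as known.

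Other methods work with ratios between genes. Mandal et al.\ (2015) and Curis et al.\ (2019) test all pairs. Brill, Amir and Heller (2019) test against a reference set, and their guarantee requires that this set be correct. Wang (2023) renormalizes iteratively and obtains asymptotic FWER control under a weak dependence condition. For independent Gaussian statistics, the cost of an unknown null location is studied by Roquain and Verzelen (2022) and Kotekal and Gao (2024).

The approach of Desaulle et al.\ (2021) has the advantage of working with any test. A subset of $k$ genes among $m$ is drawn at random and used for normalization, the other genes are tested, and detections are counted over many draws. A subset free of DE genes is assumed to give error rates at most $\eta$ and $\beta$ of the first and second kind. Nothing is assumed about the other subsets. For large $m$ and a proportion $\delta$ of DE genes, their main theorem requires
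\[
(2-\eta-\beta)(1-\delta)^k>1 .
\]
This implies $\delta<1-2^{-1/k}$. Large subsets, which normalize more accurately, therefore tolerate few DE genes. We know of no later improvement of this theorem.

We show that the exact condition, under the same assumptions on the tests, is
\[
(1-2\delta)^k>(\eta+\beta)(1-\delta)^k,\qquad \delta<1/2,
\]
and we give its form for every finite $m$. The gain comes from information which plain counting ignores, namely which genes each subset contains. A few pilot draws provide sets of suspect genes, which we call filters. For each filter, we keep only the draws that avoid it, bound the number of invariant genes it contains, and deduce a valid $p$-value for every gene. Asymptotically, this needs no more draws than if we were told which subsets are free of DE genes.

Several ingredients are borrowed. The random subsets, the binomial $p$-values and the sequential search for the number of DE genes come from Desaulle et al.\ (2021). Kadota, Nishiyama and Shimizu (2012) remove suspect genes before normalizing. Sampling until an uncontaminated sample occurs is the principle of RANSAC (Fischler and Bolles 1981). Maximizing a $p$-value over a confidence set is due to Berger and Boos (1994), and the use of order statistics of dependent $p$-values to R\"uger (1978). Refining a rough solution until a Chernoff exponent is reached is familiar from community detection (Abbe and Sandon 2015). Lastly, the case $k=1$, $\eta=\beta=0$ is the fault diagnosis model of Preparata, Metze and Chien (1967), where the threshold one half is classical. Alon, Mossel and Pemantle (2020) and Alweiss (2019) study that model on sparse graphs, the latter with noise. There each test involves a single tester, whereas our gain in the condition concerns $k\ge2$.

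\section{Formulation of the problem}

We observe counts $X_{ij}$ for genes $j=1,\ldots,m$ on individuals $i$ from two populations $A$ and $B$. Their expectations are $s_i\mu_j^A$ or $s_i\mu_j^B$, with unknown scaling factors $s_i$. We look for a set $\D$ of genes, of unknown size $d$. Its elements are called DE and the other genes invariant. A subset $S$ of genes is \emph{good} if $S\cap\D=\emptyset$, and \emph{wrong} otherwise.

Fix $1\le k<m$. A \emph{draw} is a pair $(S,Z)$. The set $S$ is uniform among the subsets of size $k$ and independent of the data. The vector $Z\in\{0,1\}^m$ records which genes are detected when $S$ is used for normalization, with $Z_j=0$ for $j\in S$. The tests may be randomized. Given the data, the draws are independent and identically distributed, and $P$ denotes their law. The coordinates of $Z$ may depend on each other in any way.

As in Desaulle et al.\ (2021), the analysis is first conditional on the data. It therefore covers their target, the set of genes which a test knowing the $s_i$ would reject. The set $\{j:\mu_j^A\ne\mu_j^B\}$ and the randomness of the data are treated afterwards.

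\paragraph*{Reading guide}
Section \ref{sec:not} states the assumptions and compares the two conditions. Section \ref{sec:proc} contains the procedure, the main result (Theorem \ref{th:main}) and its converse (Theorem \ref{th:conv}). Section \ref{sec:rate} gives the optimal number of draws (Theorem \ref{th:draws}). Section \ref{sec:data} gives the unconditional guarantee (Theorem \ref{th:data}), and Section \ref{sec:impl} discusses implementation. The theorems are proved in the Appendix.

\section{Notations}\label{sec:not}

The probability that $S$ avoids a given set of $x$ genes is
\[
q(x):=\binom{m-x}{k}\Big/\binom mk ,
\]
with the convention $\binom nl=0$ for $n<l$. Pascal's rule and a direct computation give the following.

\begin{prop}\label{pr:q}
The difference $q(x)-q(x+1)=\binom{m-x-1}{k-1}/\binom mk$ lies in $[0,k/m]$ and is nonincreasing in $x$. If $k\ge2$, it decreases strictly as long as it is positive. Moreover $q(x+1)=\rho(x)q(x)$, where the nonincreasing function $\rho$ equals $1-k/(m-x)$ for $x<m-k$ and $0$ otherwise.
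\end{prop}

Let $\eta,\beta\in[0,1)$. The assumptions on good subsets (Table 1 of Desaulle et al.\ 2021) are
\begin{align}
P(Z_j=1,\ S\cap\D=\emptyset)&\le\eta\,q(d+1)&&\text{for all }j\notin\D,\tag{A0}\\
P(Z_j=0,\ S\cap\D=\emptyset)&\le\beta\,q(d)&&\text{for all }j\in\D.\tag{A1}
\end{align}
Here $q(d+1)$ and $q(d)$ are the probabilities that $S$ is good and does not contain $j$. For $d\ge1$, the quantities $\pi_d^0$ and $\pi_d^1$ of that paper are $1-q(d+1)/q(1)$ and $1-q(d)/q(1)$. The condition of its Theorem 1 is thus
\begin{equation}\label{eq:old}
(1-\beta)q(d)>\eta q(d+1)+\big[q(1)-q(d+1)\big].
\end{equation}
For an integer $b\ge d$, define the margin
\[
\gamma_b:=q(d+b)-\eta q(b+1)-\beta q(d).
\]
Our condition is $\gamma_d>0$, that is,
\begin{equation}\label{eq:new}
(1-\beta)q(d)>\eta q(d+1)+\big[q(d)-q(2d)\big].
\end{equation}
Each bracket is a sum of $d$ consecutive differences of $q$. By Property \ref{pr:q}, the bracket in \eqref{eq:new} is at most the one in \eqref{eq:old}, and it is strictly smaller when $k\ge2$ and $d\ge2$. Hence \eqref{eq:old} implies \eqref{eq:new}. For $\eta=\beta=0$, condition \eqref{eq:new} is simply $d\le(m-k)/2$. Table \ref{tab} compares the two conditions.

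\begin{table}[ht]
\centering
\begin{tabular}{|l|ccc|ccc|}\hline
&\multicolumn{3}{c|}{$\eta=0.05$, $\beta=0.1$}&\multicolumn{3}{c|}{$\eta=\beta=0$}\\
&$k=2$&$k=5$&$k=10$&$k=2$&$k=5$&$k=10$\\\hline
Condition \eqref{eq:old}&26.5&11.6&6.0&29.3&12.9&6.7\\
Condition \eqref{eq:new}&38.0&24.0&14.7&50&50&50\\\hline
\end{tabular}
\caption{Limit, as $m\to\infty$, of the largest admissible percentage of DE genes.\label{tab}}
\end{table}

We write $x_+=\max(x,0)$, $\sd$ for the symmetric difference, and $\bar B(R;N,\theta)$ for the probability that a binomial variable $Y\sim\mathcal B(N,\theta)$ is at least $R$. Let $\kl(x,\theta)=x\log\frac x\theta+(1-x)\log\frac{1-x}{1-\theta}$. We use the classical bounds (Chernoff 1952; Hoeffding 1963)
\begin{equation}\label{eq:hoeff}
P(Y\ge Nx)\le e^{-N\kl(x,\theta)}\le e^{-2N(x-\theta)^2}\qquad(x\ge\theta),
\end{equation}
their analogues for the lower tail, and $P(Y\le N\theta/2)\le e^{-N\theta/8}$. For fixed $x$ and $\theta$ in $(0,1)$, the tail beyond $Nx$ equals $e^{-N\kl(x,\theta)+o(N)}$ (Cram\'er's theorem).

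\section{Testing with filtered reference genes}

Let $F$ be a set of $f\le m-k$ genes. The detection rate of gene $j$ among the draws which avoid $F$ is
\[
\tau_j(F):=P(Z_j=1\mid S\cap F=\emptyset).
\]
For integers $b,y\ge0$, put
\begin{equation}\label{eq:theta}
\theta(f,b,y):=\left(1-\frac{\big(q(b+y)-\eta q(b+1)\big)_+}{q(f)}\right)_+ .
\end{equation}
This quantity bounds the rate of an invariant gene when there are $b$ DE genes and $F$ contains $y$ invariant genes.

\begin{lem}\label{lem:rates}
Let $y=|F\setminus\D|$.
\begin{itemize}
\item[(a)] If $j\notin\D$ satisfies the inequality in (A0), then $\tau_j(F)\le\theta(f,d,y)$.
\item[(b)] If $j\in\D$ satisfies the inequality in (A1), then $q(f)\tau_j(F)\ge q(d+y)-\beta q(d)$, and for all $b\ge d$,
\begin{equation}\label{eq:margin}
q(f)\big(\tau_j(F)-\theta(f,b,f)\big)\ge\gamma_b-\frac km|F\sd\D|.
\end{equation}
\item[(c)] The function \eqref{eq:theta} is nondecreasing in its last two arguments and in $\eta$.
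\end{itemize}
\end{lem}

\paragraph*{Proof of Lemma \ref{lem:rates}}
The event $G$ that $S$ avoids $F\cup\D$ has probability $q(d+y)$, and $S$ is good on $G$. For $j$ as in (a),
\[
q(f)(1-\tau_j(F))\ge P(Z_j=0,\,G)\ge\big(q(d+y)-\eta q(d+1)\big)_+ ,
\]
which proves (a). For $j$ as in (b), similarly, $q(f)\tau_j(F)\ge P(Z_j=1,G)\ge q(d+y)-\beta q(d)$. Since $q(b+f)\le q(f)$, we also have
\[
q(f)\theta(f,b,f)\le q(f)-q(b+f)+\eta q(b+1).
\]
Let $z=|\D\setminus F|$, so that $f=d+y-z$. Property \ref{pr:q} gives $q(f)-q(d+y)\le kz/m$ and $q(b+f)\ge q(b+d)-ky/m$. Combining these four inequalities yields \eqref{eq:margin}.

In (c), only the monotonicity in $b$ needs an argument. When the last argument $y$ is $0$, the numerator in \eqref{eq:theta} is $(1-\eta)q(b+1)+[q(b)-q(b+1)]$. When $y\ge1$, it is
\[
q(b+1)\Big(\prod_{x=b+1}^{b+y-1}\rho(x)-\eta\Big)_+ .
\]
Both expressions are nonincreasing in $b$ by Property \ref{pr:q}.\fin

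For $F=\{j\}$ with $j$ invariant, the bound in (a) is $\eta(1-\pi^0_d)+\pi^0_d$, the one used by Desaulle et al.\ (2021). For $F$ close to $\D$, it is close to $\eta$. The difficulty is that $y$ is unknown.

\subsection{Our procedure}\label{sec:proc}

The inputs are $\alpha\in(0,1)$, $\eta$ and two numbers of draws $h,r\ge1$. Neither $\beta$ nor $d$ is used.

\begin{proc}\label{proc:main}
Put $a:=\alpha/(3h^3)$.
\begin{enumerate}
\item Take $h$ pilot draws. For each interval $I\subset\{1,\ldots,h\}$ and each $t\in\{1,\ldots,|I|\}$, let $F(I,t)$ be the set of genes detected in at least $t$ of the draws indexed by $I$. The filters are those sets $F(I,t)$ which have at most $m-k$ elements. They form a collection $\F$ with $|\F|\le h^3$.
\item Take $r$ new draws. For $F\in\F$ of size $f$, let $N_F$ be the number of these draws which avoid $F$, and let $R_{F,j}$ be the number of the latter which detect gene $j$. Put
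\[
p_{F,j}(b,y):=\bar B\big(R_{F,j};N_F,\theta(f,b,y)\big).
\]
\item For $b=0,\ldots,m$, let $\hat y_F(b)$ be the largest $y\in\{0,\ldots,f\}$ such that
\[
\big|\{j\in F:\ p_{F,j}(b,y)>a\}\big|\ge y/2 .
\]
\item Let $\hD_b$ be the set of genes $j$ such that $p_{F,j}(b,\hat y_F(b))\le a/m$ for some $F\in\F$.
\item Let $\hat b:=\min\{b:|\hD_b|\le b\}$ and $\hD:=\hD_{\hat b}$.
\end{enumerate}
\end{proc}

Step 3 computes an upper confidence bound for $|F\setminus\D|$. One reports $\hD_b$ if an upper bound $b$ on $d$ is available, and $\hD$ otherwise. Our main result covers both.

\begin{theo}\label{th:main}
Assume (A0).
\begin{itemize}
\item[(i)] For all $h$ and $r$,
\[
P\big(\hD_b\subset\D\text{ for all }b\ge d\big)\ge1-\alpha .
\]
In particular, $P(\hD\ne\emptyset)\le\alpha$ if $d=0$.
\item[(ii)] Assume also (A1), and let $b\ge d\ge1$ satisfy $\gamma_b>0$. Then $\eta+\beta<1$. Put
$\ell:=\lceil 2(1-\eta-\beta)^{-2}\log(4k/\gamma_b)\rceil$. If $r\ge16\gamma_b^{-2}\log(3mh^3/\alpha)$, then
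\[
P\big(\hD=\hD_b=\D\big)\ \ge\ 1-\alpha-\exp\Big(-\frac{q(d)^\ell}2\Big\lfloor\frac h\ell\Big\rfloor\Big)-(d+1)\exp\Big(-\frac{r\gamma_b^2}{16}\Big).
\]
\end{itemize}
\end{theo}

Take $b=d$ and $h=r\to\infty$. Under \eqref{eq:new}, the probability that $\hD$ makes an error of either kind is then at most $\alpha+O(e^{-cr})$ for some $c>0$. Theorem 1 of Desaulle et al.\ (2021) bounds the FWER by $\alpha+o_r(1)$, under the stronger condition \eqref{eq:old} and for independent genes.

Their procedure does not reach the larger range. Suppose that invariant genes are detected by every wrong subset not containing them, and at rate $\eta$ by good subsets. Suppose that DE genes are detected only by good subsets, at rate $1-\beta$. The two sides of \eqref{eq:old} are then the detection probabilities of a DE gene and of an invariant gene. If the inequality is strictly reversed, the most often detected gene is eventually invariant. Its detection probability exceeds the value $\eta q(1)$ against which it is tested, so the FWER tends to one.

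Beyond \eqref{eq:new}, no procedure can combine FWER control with nontrivial power.

\begin{theo}\label{th:conv}
Let $1\le d\le m/2$ and $\gamma_d\le0$. There exist tests and two disjoint sets $\D,\D'$ of size $d$ such that (A0) and (A1) hold for both sets. Consequently, a procedure with FWER at most $\alpha$ in both cases has probability at most $\alpha$ of reporting even one gene of $\D$. This holds even if it knows $d$, $\eta$, $\beta$ and the law of $Z$ given every $S$. The tests can be taken nonrandomized if $\gamma_d\le-1/\binom mk$.
\end{theo}

The two theorems are proved in Appendices \ref{app:main} and \ref{app:conv}.

\subsection{Number of draws and power}\label{sec:rate}

For fixed $k$, $\eta$, $\beta$ and a margin bounded away from zero, Theorem \ref{th:main} needs $O(\log m)$ draws. Theorem 2 of Desaulle et al.\ (2021) asks for at least $[\frac83\log(m/\alpha)]^2$. We now determine the exact constant in front of $\log m$.

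For $\eta,\beta>0$ with $\eta+\beta<1$, let $x_*$ be the unique point of $(\eta,1-\beta)$ where $\kl(x_*,\eta)=\kl(x_*,1-\beta)$. The common value $C$ is the Chernoff information between the two Bernoulli laws.

\begin{theo}\label{th:draws}
Fix $k$, $\alpha$, $\eta,\beta>0$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/2)$ with $(1-2\delta)^k>(\eta+\beta)(1-\delta)^k$. Let $m\to\infty$ with $d/m\to\delta$, and put
\[
r_*:=\frac{\log m}{(1-\delta)^k\,C}.
\]
\begin{itemize}
\item[(i)] If $h\to\infty$, $h=o(\log m)$ and $r\ge(1+\varepsilon)r_*$, then $P(\hD\ne\D)\le\alpha+o(1)$, uniformly over the sets and tests satisfying (A0) and (A1).
\item[(ii)] Consider any estimator based on at most $(1-\varepsilon)r_*$ draws. It may know $d$, $\eta$, $\beta$ and which draws are good. There are sets $\D$ and nonrandomized tests satisfying (A0) and (A1) for which it equals $\D$ with probability tending to zero.
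\end{itemize}
\end{theo}

The pilot draws are negligible in (i), so $r_*$ is the threshold for the total number of uniform draws. The proof is in Appendix \ref{app:draws}.

\section{Unconditional control and count models}\label{sec:data}

Let now $\D$ be the nonrandom set of truly DE genes, and let $\mathbb P$ be the joint law of the data and the draws. Running each test at level $\eta$ does not give (A0), because all draws use the same data. A gene whose counts are unusual by chance may be detected by every subset. The appropriate assumptions are that, for every good subset $S$ of size $k$,
\begin{align}
\mathbb P(\text{$j$ is detected with $S$})&\le\eta_0&&\text{for all }j\notin\D\cup S,\tag{B0}\\
\mathbb P(\text{$j$ is not detected with $S$})&\le\beta_0&&\text{for all }j\in\D.\tag{B1}
\end{align}
An oracle who knows a good subset has FWER at most $m\eta_0$ by Bonferroni's inequality, and finds all DE genes with probability at least $1-d\beta_0$. A small change to our procedure comes arbitrarily close to these guarantees. Here $\eta\in(0,1)$ is a free parameter.

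\begin{proc}\label{proc:var}
Run Procedure \ref{proc:main} with $a:=\alpha/(5h^3)$. In Step 3 only, and for $y\ge1$, compute $p_{F,j}(b,y)$ with $\eta_y:=\min(\eta,4\eta/y)$ in place of $\eta$. Denote the outputs by $\tD_b$ and $\tD$.
\end{proc}

\begin{theo}\label{th:data}
Assume (B0), with arbitrary dependence between genes and between tests.
\begin{itemize}
\item[(i)] For all $m$, $k$, $h$ and $r$,
\[
\mathbb P\big(\tD_b\not\subset\D\text{ for some }b\ge d\big)\le\alpha+m\eta_0/\eta .
\]
\item[(ii)] Fix $k$, $\alpha$, $\eta$ and $\delta<1/2$. Let $m\to\infty$ with $d\le b\le\delta m$, $m\eta_0\le1$, $h\to\infty$ and $r/\log(mh)\to\infty$. If (B1) holds with $d\beta_0\to0$, then
\[
\mathbb P(\D\subset\tD_b)\to1\qquad\text{and}\qquad\mathbb P(\tD\ne\D)\le\alpha+m\eta_0/\eta+o(1).
\]
\end{itemize}
\end{theo}

The proof is in Appendix \ref{app:data}. To obtain an FWER of at most $\alpha_0$, one may take $\alpha=\varepsilon\alpha_0$ and $\eta=1-\varepsilon$, and run the tests at level $\eta_0=(1-\varepsilon)^2\alpha_0/m$.

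The term $m\eta_0$ cannot be reduced. Let $\D=\emptyset$. With probability $m\eta_0$, let one uniformly chosen gene $j$ be detected by all subsets not containing it, and let there be no other detection. Then (B0) holds. On this event, the outcomes are also those of tests with $\D=\{j\}$ and $\beta_0=0$. Any procedure with the power stated in (ii) therefore has FWER at least $(1-o(1))m\eta_0$.

As an example, let the $X_{ij}$ be independent Poisson variables. Form the $2\times2$ table of the total counts of $j$ and of $S$ in $A$ and in $B$. If $S$ is good and $j$ is invariant, its entries are independent Poisson variables, and each mean is a row factor times a column factor. Given its margins, the table is then hypergeometric. Fisher's exact test at level $\eta_0$ thus satisfies (B0), and Theorem \ref{th:data}(i) holds for all sample sizes, intensities and scaling factors, with no Gaussian approximation. Overdispersed counts require another test. Any test which is valid for a correct reference set can be used; see Brill, Amir and Heller (2019) for a proposal.

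\section{Implementation strategies}\label{sec:impl}

Both procedures evaluate $O(h^3m^3)$ binomial tails at most, so their cost is polynomial in $m$, $h$ and $r$, uniformly in $k$. When a bound $b$ is credible, it is safer to report $\hD_b$ or $\tD_b$. Their FWER guarantees allow DE genes which are too weak to be detected, whereas those of $\hD$ and $\tD$ use (A1) or (B1).

Theorem \ref{th:main}(ii) calls for a pilot size of order $\ell q(d)^{-\ell}$. For a fixed admissible proportion of DE genes this does not grow with $m$, but it is large when $q(d)$ or $1-\eta-\beta$ is small. We have not optimized the finite-sample constants, and we report no simulations. Finally, Theorems \ref{th:conv} and \ref{th:draws}(ii) concern the worst case under (A0) and (A1). A model describing the behavior of wrong subsets may allow more.

\section{Appendix}

\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

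By Lemma \ref{lem:rates}(c), $p_{F,j}(b,y)$ is nondecreasing in $b$ and $y$. Hence $\hat y_F(b)$ is nondecreasing in $b$, and
\begin{equation}\label{eq:nest}
\hD_0\supset\hD_1\supset\cdots\supset\hD_m .
\end{equation}
If $\hD_d=\D$, then $|\hD_{b'}|\ge d>b'$ for every $b'<d$, so that $\hat b=d$. Therefore, for $b\ge d$,
\begin{equation}\label{eq:stop}
\hD_d\subset\D\subset\hD_b\quad\Longrightarrow\quad\hD=\hD_b=\D .
\end{equation}

\subsubsection{Control of the FWER}

Condition on the pilot draws, fix $F\in\F$ and let $y=|F\setminus\D|$. Given $N_F$, the count $R_{F,j}$ has law $\mathcal B(N_F,\tau_j(F))$. By Lemma \ref{lem:rates}(a) and the stochastic ordering of binomial laws,
\begin{equation}\label{eq:valid}
P\big(p_{F,j}(d,y)\le u\big)\le u\qquad\text{for all }j\notin\D,\ u\in[0,1].
\end{equation}
Suppose that $\hat y_F(d)<y$. Then $y\ge1$, and fewer than $y/2$ genes of $F$ have $p_{F,j}(d,y)>a$. So more than $y/2$ genes of $F\setminus\D$ have $p_{F,j}(d,y)\le a$. By \eqref{eq:valid} the expected number of such genes is at most $ay$, and Markov's inequality gives $P(\hat y_F(d)<y)\le2a$.

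If $\hat y_F(d)\ge y$ and $F$ contributes a gene $j\notin\D$ to $\hD_d$, then $p_{F,j}(d,y)\le a/m$. By \eqref{eq:valid}, such a gene exists with probability at most $a$. Summing over $\F$ gives $P(\hD_d\not\subset\D)\le3ah^3=\alpha$. With \eqref{eq:nest} and \eqref{eq:stop}, this proves (i).

\subsubsection{Control of the pilot draws}

The next lemma allows exceptions to (A0), for later use.

\begin{lem}\label{lem:pilot}
Assume (A1), $q(d)>0$ and $\Delta:=1-\eta-\beta>0$. Let $J$ be the set of invariant genes which violate the inequality in (A0). Let $u\in(0,1]$ and $\ell=\lceil2\Delta^{-2}\log(2k/u)\rceil$. With probability at least $1-\exp(-q(d)^\ell\lfloor h/\ell\rfloor/2)$, one of the sets $F=F(I,t)$ satisfies
\[
\frac km\big|(F\sd\D)\setminus J\big|\le u .
\]
\end{lem}

\paragraph*{Proof of Lemma \ref{lem:pilot}}
Take an interval $I$ of length $\ell$ and $t=\lceil\ell(\eta+\Delta/2)\rceil\in\{1,\ldots,\ell\}$. All its draws are good with probability $q(d)^\ell$. Given this event, the number of detections of $j$ in $I$ is binomial, with parameter at least $1-\beta$ if $j\in\D$ and at most $\eta$ if $j\notin\D\cup J$. By \eqref{eq:hoeff}, each $j\notin J$ then lies in $F(I,t)\sd\D$ with probability at most $e^{-\ell\Delta^2/2}\le u/(2k)$. By Markov's inequality, the required bound holds with conditional probability at least $1/2$. Thus $I$ succeeds with probability at least $q(d)^\ell/2$. There are $\lfloor h/\ell\rfloor$ disjoint intervals of length $\ell$, and they succeed independently.\fin

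\subsubsection{Control of the power}

As $b\ge d\ge1$, we have $q(d+b)\le q(b+1)\le q(d)$. Hence
\[
0<\gamma_b\le(1-\eta-\beta)q(b+1)\le q(d)\le1,
\]
and in particular $\eta+\beta<1$. Apply Lemma \ref{lem:pilot} with $J=\emptyset$ and $u=\gamma_b/2$. Condition on pilot draws for which it provides a set $F$, of size $f$. By Property \ref{pr:q}, $q(f)\ge q(d)-\gamma_b/2\ge\gamma_b/2>0$, so $F\in\F$. Write $\theta=\theta(f,b,f)$ and $g=\gamma_b/(2q(f))$. By \eqref{eq:margin}, $\tau_j(F)\ge\theta+g$ for all $j\in\D$.

Since $N_F\sim\mathcal B(r,q(f))$, the event $N_F\ge rq(f)/2$ fails with probability at most $e^{-rq(f)/8}\le e^{-r\gamma_b^2/16}$. On this event,
\[
\frac{N_Fg^2}2\ge\frac{r\gamma_b^2}{16q(f)}\ge\frac{r\gamma_b^2}{16}\ge\log\frac ma .
\]
Given such a value of $N_F$, \eqref{eq:hoeff} shows that $R_{F,j}\ge N_F(\theta+g/2)$ for all $j\in\D$, except with probability at most $de^{-r\gamma_b^2/16}$. In that case, by \eqref{eq:hoeff} again, every $j\in\D$ satisfies
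\[
p_{F,j}(b,\hat y_F(b))\le p_{F,j}(b,f)\le e^{-N_Fg^2/2}\le a/m ,
\]
so that $\D\subset\hD_b$. Part (ii) now follows from (i) and \eqref{eq:stop}.\fin

\subsection{Proof of Theorem \ref{th:conv}}\label{app:conv}

Take disjoint sets $\D$ and $\D'$ of size $d$, and let $x=\min\{q(2d),\eta q(d+1)\}$. Since $\gamma_d\le0$, we have $q(2d)-x\le\beta q(d)$. Let $\xi$ be a Bernoulli variable with parameter $x/q(2d)$, independent of $S$, with $\xi=0$ if $q(2d)=0$. For $j\in\D$, put
\[
Z_j=\begin{cases}0&\text{if $S$ meets $\D$},\\ 1&\text{if $S$ avoids $\D$ and meets $\D'$},\\ \xi&\text{if $S$ avoids $\D\cup\D'$}.\end{cases}
\]
For $j\in\D'$, exchange the roles of the two sets. Put $Z_j=0$ for all other genes. Then
\[
P(Z_j=0,\,S\cap\D=\emptyset)=q(2d)-x\quad(j\in\D),\qquad P(Z_j=1,\,S\cap\D=\emptyset)=x\quad(j\in\D').
\]
So (A0) and (A1) hold for $\D$, and by symmetry for $\D'$. The output of a procedure has the same law whichever set is the target. Reporting a gene of $\D$ is a false discovery when the target is $\D'$, so it has probability at most $\alpha$.

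If $\gamma_d\le-1/\binom mk$, round $x$ down to a multiple of $1/\binom mk$. The inequality $q(2d)-x\le\beta q(d)$ remains true. We may then take for $\xi$ the indicator that $S$ belongs to a fixed family of $x\binom mk$ subsets avoiding $\D\cup\D'$.\fin

\subsection{Proof of Theorem \ref{th:draws}}\label{app:draws}

The proof of Theorem \ref{th:main}(ii) used only the bound $\hat y_F(b)\le f$. The sharp results rest on the fact that $\hat y_F(b)=o_P(m)$ for a well chosen filter. The following lemma holds along every sequence of problems satisfying its hypotheses, which gives the uniformity needed below.

\begin{lem}\label{lem:asym}
Fix $k,\alpha,\eta,\beta$ with $\eta+\beta<1$. Let $m\to\infty$ with $b\ge d$, $h\to\infty$ and $r/\log h\to\infty$. Assume (A1), and that at most $\sqrt m$ genes violate (A0). For Procedure \ref{proc:main}, assume $\liminf\gamma_b>0$. For Procedure \ref{proc:var}, assume only $\liminf\,[q(d+b)-\beta q(d)]>0$. Then there is a set $F$ of size $f$, depending only on $\D$ and the pilot draws, such that $P(F\in\F)\to1$ and
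\begin{gather*}
N_F=rq(d)(1+o_P(1)),\qquad\min_{j\in\D}\tau_j(F)\ge1-\beta-o_P(1),\\
\theta\big(f,b,\hat y_F(b)\big)=1-(1-\eta)\frac{q(b)}{q(d)}+o_P(1).
\end{gather*}
\end{lem}

\paragraph*{Proof of Lemma \ref{lem:asym}}
The hypotheses keep $q(d)$ away from zero. Let $F$ minimize $|F\sd\D|$ among the sets $F(I,t)$. Lemma \ref{lem:pilot}, applied with each fixed $u$, gives $|F\sd\D|=o_P(m)$. By Property \ref{pr:q}, $q(f)=q(d)+o_P(1)$, so $P(F\in\F)\to1$. The claim on $N_F$ follows from Chebyshev's inequality, and the claim on $\tau_j(F)$ from Lemma \ref{lem:rates}(b).

For Procedure \ref{proc:main}, let $\eta^\circ=\eta$. For Procedure \ref{proc:var}, let $\eta^\circ>0$ be a small constant. In both cases we then have
\[
\liminf\,[q(d+b)-\eta^\circ q(b+1)-\beta q(d)]>0 .
\]
Let $\theta^\circ$ and $p_j^\circ$ be $\theta(f,b,f)$ and $p_{F,j}(b,f)$ computed with $\eta^\circ$. Inequality \eqref{eq:margin} does not use (A0), so it holds with $\eta^\circ$ in place of $\eta$. Hence there is a constant $c>0$ such that $\min_{j\in\D}\tau_j(F)\ge\theta^\circ+c$ with probability tending to one. As $\log(1/a)=o(r)$, two applications of \eqref{eq:hoeff}, as in the control of the power above, give $\max_{j\in\D}P(p_j^\circ>a)\to0$. By Markov's inequality,
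\[
M:=|\{j\in F:p_j^\circ>a\}|\le|F\setminus\D|+|\{j\in\D:p_j^\circ>a\}|=o_P(m).
\]
Fix $v>0$. For large $m$ and $vm\le y\le f$, the value of $\eta$ used in Step 3 is at most $\eta^\circ$ in both procedures. By Lemma \ref{lem:rates}(c), the $p$-values used there are at most the $p_j^\circ$. Thus $\hat y_F(b)\ge vm$ implies $M\ge vm/2$, and so $\hat y_F(b)=o_P(m)$. By Property \ref{pr:q}, both $q(b+\hat y_F(b))$ and $q(b+1)$ equal $q(b)+o_P(1)$. Substituting in \eqref{eq:theta} gives the last claim.\fin

\subsubsection{Upper bound}

We have $\gamma_d\to(1-2\delta)^k-(\eta+\beta)(1-\delta)^k>0$, so Lemma \ref{lem:asym} applies with $b=d$. By continuity, we can choose $\eta<t_0<x_*<t_1<1-\beta$ with
\[
(1+\varepsilon/2)\min\{\kl(x_*,t_0),\kl(x_*,t_1)\}\ge(1+\varepsilon/4)\,C .
\]
With probability tending to one,
\[
N_F\ge(1+\varepsilon/2)\frac{\log m}C,\qquad\min_{j\in\D}\tau_j(F)\ge t_1,\qquad\theta(f,d,\hat y_F(d))\le t_0 .
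\]
The first two events depend only on the pilot draws and $N_F$. Conditionally on these variables, and on those two events, \eqref{eq:hoeff} gives $P(R_{F,j}<x_*N_F)\le m^{-1-\varepsilon/4}$ for each $j\in\D$. So, with probability tending to one, the three events hold and $R_{F,j}\ge x_*N_F$ for all $j\in\D$. In that case, for large $m$ and all $j\in\D$,
\[
p_{F,j}(d,\hat y_F(d))\le e^{-N_F\kl(x_*,t_0)}\le m^{-1-\varepsilon/4}\le a/m ,
\]
because $a=m^{-o(1)}$. Hence $P(\D\subset\hD_d)\to1$. We conclude by Theorem \ref{th:main}(i) and \eqref{eq:stop}.

\subsubsection{Lower bound}

We may assume that there are exactly $\lfloor(1-\varepsilon)r_*\rfloor$ draws. Choose $\eta'\in(0,\eta)$ and $\beta'\in(0,\beta)$, and let $x'$ and $C'$ be the corresponding values of $x_*$ and $C$. By continuity, we can do so in such a way that $(1-\varepsilon)C'/C<c$ for some $c<1$.

Pick $\D$ uniformly among the sets of size $d$. Then fix the outcome of every test, once and for all, at random. A wrong subset detects nothing. A good subset $S$ detects each $j\in\D$ with probability $1-\beta'$ and each $j\notin\D\cup S$ with probability $\eta'$, independently over $(j,S)$. For large $m$, each gene is tested by at least $\binom{m-d-1}k\ge m/3$ good subsets. By \eqref{eq:hoeff} and a union bound, the resulting nonrandomized tests satisfy (A0) and (A1) with probability tending to one. It therefore suffices to show that the probability of success, averaged over this construction, tends to zero.

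Let $U$ be the union of the subsets drawn, so that $|U|=O(\log m)$. Reveal $\D\cap U$ to the estimator; this tells it which draws are good. With probability tending to one, the subsets drawn are distinct, and the number $N$ of good ones satisfies $\sqrt{\log m}\le N\le c\log m/C'$. Condition on subsets and on a set $\D\cap U$ with these properties.

The set $\D\setminus U$ is then uniform among the subsets of the complement of $U$ of a known size. Given $\D$, the detection counts $R_j$, $j\notin U$, are independent. Their law is $\mathcal B(N,1-\beta')$ for DE genes and $\mathcal B(N,\eta')$ for invariant genes. The posterior probability that $\D\setminus U=E$ is thus proportional to
\[
\lambda^{\sum_{j\in E}R_j},\qquad\lambda=\frac{(1-\beta')(1-\eta')}{\beta'\eta'}>1 .
\]
By Cram\'er's theorem, a DE gene has $R_j\le x'N$ with probability $e^{-NC'+o(N)}\ge m^{-c-o(1)}$. The same estimate holds for the probability that an invariant gene has $R_j\ge x'N$. The number of genes of each kind outside $U$ is of order $m$. Hence, for every fixed $K$, with probability tending to one, at least one DE gene and at least $K$ invariant genes behave in this way.

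Exchanging this DE gene with each of these invariant genes gives $K$ sets which are at least as probable as $\D$ under the posterior. So $\D$ has posterior probability at most $1/K$, with probability tending to one. On the other hand, by conditioning on the observations, the probability that the estimator is correct while its output has posterior probability at most $1/K$ is itself at most $1/K$. The probability of success is therefore at most $1/K+o(1)$, and $K$ is arbitrary.\fin

\subsection{Proof of Theorem \ref{th:data}}\label{app:data}

For each $y$, the modified $p$-values of Step 3 are still nondecreasing in $b$. Hence \eqref{eq:nest} and \eqref{eq:stop} hold for Procedure \ref{proc:var}. For $j\notin\D$, define the function of the data
\[
e_j:=P(Z_j=1,\ S\cap\D=\emptyset)/q(d+1).
\]
If $q(d+1)=0$, the numerator vanishes and we put $e_j=0$. By (B0), $\mathbb E e_j\le\eta_0$.

\subsubsection{Control of the FWER}

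By Markov's inequality, $\sum_{j\notin\D}e_j\le\eta$ with probability at least $1-m\eta_0/\eta$. Condition on data with this property, which implies (A0), and on the pilot draws. Fix $F\in\F$ and let $y=|F\setminus\D|$.

Suppose that $y\ge1$. At most $y/4$ invariant genes have $e_j>4\eta/y$, so $W:=\{j\in F\setminus\D:e_j\le\eta_y\}$ has at least $3y/4$ elements. By Lemma \ref{lem:rates}(a) with $\eta_y$ in place of $\eta$, the modified $p$-values $p_{F,j}(d,y)$ satisfy \eqref{eq:valid} for $j\in W$. If $\hat y_F(d)<y$, fewer than $y/2$ of them exceed $a$, so more than $y/4$ of them are at most $a$. Markov's inequality gives $P(\hat y_F(d)<y)\le4a$. This bound is trivial when $y=0$.

Step 4 is unchanged. As in Appendix \ref{app:main}, the probability that $\hat y_F(d)\ge y$ and $F$ contributes an invariant gene to $\tD_d$ is at most $a$. Summing over $\F$ gives a conditional probability of at most $5ah^3=\alpha$. With \eqref{eq:nest}, this proves (i).

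\subsubsection{Control of the power}

Fix $\beta$ with $0<\beta<(1-\eta)(1-2\delta)^k$, so that $\eta+\beta<1$. By (B1), Markov's inequality and a union bound, (A1) holds with probability at least $1-d\beta_0/\beta\to1$. The expected number of genes with $e_j>\eta$ is at most $m\eta_0/\eta\le1/\eta$. So, with probability tending to one, at most $\sqrt m$ genes violate (A0). Condition on data with these two properties.

Since $\liminf\,[q(d+b)-\beta q(d)]\ge(1-2\delta)^k-\beta>0$, Lemma \ref{lem:asym} applies. Let $\bar\theta=1-(1-\eta)q(b)/q(d)$. Then
\[
\liminf\,(1-\beta-\bar\theta)\ge(1-\eta)(1-\delta)^k-\beta=:4c>0 .
\]
With probability tending to one, $\min_{j\in\D}\tau_j(F)\ge\bar\theta+3c$ and $\theta(f,b,\hat y_F(b))\le\bar\theta+c$. Moreover $N_F/\log(m/a)\to\infty$ in probability. By \eqref{eq:hoeff} and a union bound, with probability tending to one, every $j\in\D$ satisfies $R_{F,j}\ge N_F(\bar\theta+2c)$ and hence
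\[
p_{F,j}(b,\hat y_F(b))\le e^{-2N_Fc^2}\le a/m .
\]
This convergence is uniform over the data retained, so $\mathbb P(\D\subset\tD_b)\to1$. The bound for $\tD$ follows from (i) and \eqref{eq:stop}.\fin

\section*{References}

Abbe, E., and C. Sandon. 2015. ``Community Detection in General Stochastic Block Models: Fundamental Limits and Efficient Algorithms for Recovery.'' \emph{56th IEEE Symposium on Foundations of Computer Science}, 670--88.

Alon, N., E. Mossel, and R. Pemantle. 2020. ``Distributed Corruption Detection in Networks.'' \emph{Theory of Computing} 16. arXiv:1505.05637.

Alweiss, R. 2019. ``Noisy Corruption Detection.'' arXiv:1908.07493.

Anders, S., and W. Huber. 2010. ``Differential Expression Analysis for Sequence Count Data.'' \emph{Genome Biology} 11: R106.

Berger, R. L., and D. D. Boos. 1994. ``P Values Maximized over a Confidence Set for the Nuisance Parameter.'' \emph{Journal of the American Statistical Association} 89: 1012--16.

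Brill, B., A. Amir, and R. Heller. 2019. ``Testing for Differential Abundance in Compositional Counts Data, with Application to Microbiome Studies.'' arXiv:1904.08937.

Chernoff, H. 1952. ``A Measure of Asymptotic Efficiency for Tests of a Hypothesis Based on the Sum of Observations.'' \emph{Annals of Mathematical Statistics} 23: 493--507.

Curis, E., C. Courtin, P. A. Geoffroy, J.-L. Laplanche, B. Saubam\'ea, and C. Marie-Claire. 2019. ``Determination of Sets of Covariating Gene Expression Using Graph Analysis on Pairwise Expression Ratios.'' \emph{Bioinformatics} 35: 258--65.

Desaulle, D., C. Hoffmann, B. Hainque, and Y. Rozenholc. 2021. ``Differential Analysis in Transcriptomic: The Strength of Randomly Picking `Reference' Genes.'' arXiv:2103.09872.

Fischler, M. A., and R. C. Bolles. 1981. ``Random Sample Consensus: A Paradigm for Model Fitting with Applications to Image Analysis and Automated Cartography.'' \emph{Communications of the ACM} 24: 381--95.

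Hoeffding, W. 1963. ``Probability Inequalities for Sums of Bounded Random Variables.'' \emph{Journal of the American Statistical Association} 58: 13--30.

Kadota, K., T. Nishiyama, and K. Shimizu. 2012. ``A Normalization Strategy for Comparing Tag Count Data.'' \emph{Algorithms for Molecular Biology} 7: 5.

Kotekal, S., and C. Gao. 2024. ``Optimal Estimation of the Null Distribution in Large-Scale Inference.'' arXiv:2401.06350.

Mandal, S., W. Van Treuren, R. A. White, M. Eggesb\o, R. Knight, and S. D. Peddada. 2015. ``Analysis of Composition of Microbiomes: A Novel Method for Studying Microbial Composition.'' \emph{Microbial Ecology in Health and Disease} 26: 27663.

Preparata, F. P., G. Metze, and R. T. Chien. 1967. ``On the Connection Assignment Problem of Diagnosable Systems.'' \emph{IEEE Transactions on Electronic Computers} EC-16: 848--54.

Robinson, M. D., and A. Oshlack. 2010. ``A Scaling Normalization Method for Differential Expression Analysis of RNA-Seq Data.'' \emph{Genome Biology} 11: R25.

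Roquain, E., and N. Verzelen. 2022. ``False Discovery Rate Control with Unknown Null Distribution: Is It Possible to Mimic the Oracle?'' \emph{Annals of Statistics} 50. arXiv:1912.03109.

R\"uger, B. 1978. ``Das maximale Signifikanzniveau des Tests: Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung f\"uhren.'' \emph{Metrika} 25: 171--78.

Wang, S. 2023. ``Robust Differential Abundance Test in Compositional Data.'' \emph{Biometrika} 110. arXiv:2101.08765.

\end{document}
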